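# MODEL SELECTION ON A FIXED DESIGN BEYOND THE QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice among the least-squares estimators of an arbitrary finite collection of linear models when the loss is a seminorm. The errors are independent and centered, and only an upper bound on their scale is known. For sub-Gaussian errors and a monotone loss, such as a weighted $\ell_q$-norm, a randomized rule satisfies the risk bound of the Gaussian theory, with no condition on the design or on the models. For weighted $\ell_q$-losses with $q<\infty$, moments of order $\max(6,2q)$ suffice, with a polynomial remainder in place of the logarithmic one. For a general seminorm, the stochastic error of a model is replaced by its geometric mean with a version in which signs are changed. Heteroscedastic Gaussian errors show that this mean cannot be improved. Finally, for $1\le q<4$ and $q\ne2$, we construct $\mathbb L^q$-seminorms showing that no oracle inequality holds with a uniform constant, even for two models and i.i.d. sub-Gaussian errors with any prescribed number of known moments. The upper bounds rest on a moment inequality for linear forms whose coefficients depend on the errors.

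## 1. Introduction

Suppose that a regression function is observed at $n$ deterministic points, so that
$$Y=s+\varepsilon\in\mathbb R^n, \tag{1}$$
with independent centered errors $\varepsilon_i$ of scale $\sigma$. Let $(S_m)_{m\in\mathcal M}$ be a finite collection of linear subspaces, $\Pi_m$ the orthogonal projector onto $S_m$, and $\hat s_m=\Pi_mY$.

Baraud (2000) proved that a criterion of Mallows' type selects an estimator whose quadratic risk is comparable to that of the best $\hat s_m$. He assumed i.i.d. errors with enough moments and a collection of polynomial growth. The distribution of the errors need not be known. We ask whether this is a property of linear models or a property of the quadratic loss.

Let $N$ be a seminorm on $\mathbb R^n$ and $L$ its Lipschitz constant for the Euclidean norm. Given weights with $\sum_me^{-\Delta_m}\le1$, the natural goal is an estimator $\tilde s$ such that
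$$\mathbb E N(\tilde s-s)\le C\min_m\Big\{\mathbb EN(\hat s_m-s)+\sigma L\sqrt{1+\Delta_m}\Big\}. \tag{2}$$
The last term is needed in general. For the $n$ coordinate axes and an $\ell_q$-loss with $q\ge 2$, it is the usual $\sqrt{\log n}$ price for locating a spike.

For Gaussian errors with known variance, (2) follows from known tools. One manufactures two independent samples from $Y$ (Nemirovski (2000)), fits on the first and compares on the second. We refer to Goldenshluger (2009) for $\mathbb L^q$-losses and to Juditsky and Nemirovski (2021) for general seminorms. This splitting requires the exact distribution of the errors. Splitting the design points is no substitute, since a model may not even be identifiable from half of them.

Without splitting, the results known to us rely on some structure. The rule of Goldenshluger and Lepski (2013) uses commutation between the estimators. Lacour, Massart and Rivoirard (2025) ask whether model selection is possible for $\ell_q$-losses. They answer positively for sub-Gaussian errors and models spanned by coordinate vectors. Baraud and Maillard (2025) handle the absolute loss and heavy tails, for one given class of functions.

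Here the models are arbitrary. Let $g$ be a standard Gaussian vector, write $\circ$ for the coordinatewise product, and set
$$w_m=\mathbb EN(\Pi_mg),\qquad \bar w_m=\max_{a\in[-1,1]^n}\mathbb EN(a\circ\Pi_mg).$$
For sub-Gaussian errors we construct $\tilde s=\hat s_{\hat m}$ with
$$\mathbb EN(\tilde s-s)\le\min_m\Big\{5\,\mathbb EN(\hat s_m-s)+C\sigma\sqrt{w_m\bar w_m}+C\sigma L\sqrt{1+\Delta_m}\Big\}. \tag{3}$$
If $N$ is monotone in the absolute values of the coordinates, then $\bar w_m=w_m$. For weighted $\ell_q$-losses with $q<\infty$, (3) gives (2) itself when $\mathbb E|\varepsilon_i|/\sigma$ is bounded from below. For these losses we also treat errors with finitely many moments.

Two lower bounds describe the limits of the theory. The geometric mean in (3) is attained for Gaussian errors with unknown unequal variances. Moreover, (2) fails in the i.i.d. framework for $\mathbb L^q$-norms of linear transforms of $s$, when $1\le q<4$ and $q\ne2$. Knowing any finite number of moments of the errors does not restore it.

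Our method adds a little Gaussian noise to each fit and compares the perturbed fits on the same data. The comparisons are biased, because their directions depend on $\varepsilon$. We show that, for a monotone loss, this bias is no larger in order than the stochastic errors of the two models. A bound by mutual information, as in Russo and Zou (2020), would give $L\sqrt D$ in dimension $D$. For coordinate models and $q>2$, this is too large by a factor $D^{1/2-1/q}$.

Section 2 defines the rule and Section 3 gives its risk bounds. Section 4 contains two applications. The moment inequality is stated in Section 5 and the lower bounds in Section 6. The longer proofs are in Section 7. The letter $C$ stands for numerical constants, and $C(\cdot)$ for constants that depend on the listed quantities. None has been optimized.

## 2. The statistical framework

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. In (1), one of the following conditions holds for a known $\sigma>0$ and all $i$:

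- **(SG)** $\mathbb Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$;
- **(M$_p$)** $\mathbb E|\varepsilon_i|^p\le\sigma^p$.

The errors need not have the same distribution.

The seminorm $N$ is *monotone* if $N(a\circ u)\le N(u)$ for all $a\in[-1,1]^n$. A *weighted $\ell_q$-loss* is $N(u)=(\sum_i\nu_i|u_i|^q)^{1/q}$, with $\nu_i\ge0$ and $1\le q<\infty$. When $\nu_i=1/n$ we denote it by $\|u\|_{q,n}$, and then $L=n^{-1/\max(q,2)}$. For a matrix $A$ with $n$ rows, set
$$w(A)=\mathbb EN(Ag),\qquad\bar w(A)=\max_{a\in[-1,1]^n}\mathbb EN(a\circ Ag).$$

Let $\mathbb B=\{v:\langle v,u\rangle\le N(u)\text{ for all }u\}$. Its elements satisfy $|v|\le L$. For $b\in\mathbb R^n$, let $v(b)$ be the element of smallest Euclidean norm in
$$\{v\in\mathbb B:\ \langle v,b\rangle\ge N(b)/2\}.$$
The map $v$ is odd and Borel.

We allow general linear estimators, written as
$$\hat s_m=V_mU_mY,\qquad\|U_m\|\le1,$$
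with $n\times n$ matrices $U_m,V_m$. The basic case is $U_m=V_m=\Pi_m$. Let $S_m$ be the range of $V_m$, and set
$$D_m=\operatorname{tr}(U_m^\top U_m),\qquad L_{mk}=\sup_{b\in S_m+S_k}|v(b)|\le L.$$

Choose numbers $\delta_m\ge0$ and define
$$\operatorname{pen}(m)=\sigma\big(55\,\bar w(U_m^\top)+100\,\delta_m\big).$$
Draw independent standard Gaussian vectors $g_m$, independent of $Y$, and compute
$$t_m=V_m(U_mY+3\sigma g_m),\qquad v_{mk}=v(t_k-t_m),$$
$$T(m)=\max_{k\in\mathcal M}\big[\langle v_{mk},Y-t_m\rangle-\operatorname{pen}(k)\big]+\operatorname{pen}(m).$$
The estimator is
$$\tilde s=\hat s_{\hat m},\qquad\hat m\in\arg\min_m\big[T(m)+N(t_m-\hat s_m)\big]. \tag{4}$$

The statistic $T$ is a penalized form of the minimum distance criterion of Devroye and Lugosi (2001) and Goldenshluger (2009). Charging an estimator for its distance to a proxy follows Baraud, Giraud and Huet (2014). Adding noise in order to reuse data is an idea of Dwork et al. (2015). By convexity, all our risk bounds also hold for the non-randomized estimator $\mathbb E[\tilde s\,|\,Y]$.

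## 3. Main results

**Theorem 3.1.** *For every $s\in\mathbb R^n$, the estimator (4) satisfies*
$$\mathbb EN(\tilde s-s)\le\min_m\Big\{5\,\mathbb EN(\hat s_m-s)+21\sigma w(V_m)+8\operatorname{pen}(m)+\sigma R_m\Big\} \tag{5}$$
*in each of the following cases.*

*(i) $N$ is any seminorm, (SG) holds, and*
$$R_m=C\sum_{k\ne m}L_{mk}\exp\Big(-\frac{(\delta_m+\delta_k)^2}{L_{mk}^2}\Big).$$

*(ii) $N$ is a weighted $\ell_q$-loss, (M$_p$) holds with $p\ge\max(6,2q)$, all $\delta_m$ are positive, and*
$$R_m=C(p)\sum_{k\neq m}\frac{(1+D_m+D_k)\,L_{mk}^{p-2}}{(\delta_m+\delta_k)^{p-3}}.$$

*Terms with $L_{mk}=0$ are omitted.*

The proof is in Section 7.1. The next lemma compares the penalty with the true risk.

**Lemma 3.1.** *Let $N$ be a weighted $\ell_q$-loss, and assume that for some $\rho>0$,*
$$\mathbb E|\varepsilon_i|\ge\rho\sigma\quad\text{for all }i. \tag{6}$$
*Then $\sigma w(A)\le\sqrt{8q}\,\rho^{-1}\,\mathbb EN(AY-s)$ for every $n\times n$ matrix $A$.*

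*Proof.* Let $c_i$ be the Euclidean norm of the $i$th row of $A$. Jensen's inequality gives $w(A)\le\sqrt q\,N(c)$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. By symmetrization and the inequalities of Jensen and Khintchine,
$$\mathbb E|(AY-s)_i|\ge\tfrac12\mathbb E|(A(\varepsilon-\varepsilon'))_i|\ge\rho\sigma c_i/\sqrt8.$$
Since $N$ is convex and monotone, $\mathbb EN(AY-s)\ge\rho\sigma N(c)/\sqrt8$. $\square$

We now specialize to the least-squares estimators of an arbitrary finite collection.

**Corollary 3.1.** *Assume (SG) and $\sum_me^{-\Delta_m}\le1$. For every seminorm, the rule can be tuned so that (3) holds. For a weighted $\ell_q$-loss and under (6), inequality (2) holds with $C=C(q,\rho)$.*

*Proof.* Take $\delta_m=L\sqrt{\Delta_m}$, so that $R_m\le CL$. Take $U_m=\Pi_m/\lambda_m$ and $V_m=\lambda_m\Pi_m$ with $\lambda_m=(\bar w_m/w_m)^{1/2}\ge1$. If $w_m=0$, take instead any $\lambda_m\ge1$ with $\bar w_m/\lambda_m\le L$. Now apply (5) and Lemma 3.1. $\square$

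**Corollary 3.2.** *Let $N$ be a weighted $\ell_q$-loss. Assume (6) and (M$_p$) with $p\ge\max(6,2q)$. Number the models $m=1,2,\dots$ by nondecreasing dimension $D_m$. The rule can be tuned so that*
$$\mathbb EN(\tilde s-s)\le C(p,q,\rho)\min_m\Big\{\mathbb EN(\hat s_m-s)+\sigma L\big((1+D_m)m^2\big)^{1/(p-3)}\Big\}.$$

*Proof.* Take $U_m=V_m=\Pi_m$ and $\delta_m=L((1+D_m)m^2)^{1/(p-3)}$. The $k$th term of the sum defining $R_m$ is at most $2L/\max(k,m)^2$. $\square$

**Comments:**

- Nothing is assumed about $s$, the leverages, or the norms of the projectors as operators on $(\mathbb R^n,N)$.
- The covariance of $a\circ\Pi_mg$ is at most the identity, so $\bar w_m\le\mathbb EN(g)$. At worst, (3) involves the geometric mean of the stochastic errors of $\hat s_m$ and of the raw data.
- The constants $L_{mk}$ can be much smaller than $L$. For the supremum norm, $L_{mk}\le J^{-1/2}$ if every $b\in S_m+S_k$ has $J$ coordinates with $|b_i|\ge\|b\|_\infty/2$.
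- We do not claim that the moment condition is minimal. For $q=2$, Baraud's theorem needs fewer moments to bound the expected norm.

## 4. Two applications

Under an inequality of Nikolskii type, the remainder disappears.

**Proposition 4.1.** *Let $2\le q<\infty$, and assume (6) and (M$_p$) with $p\ge2q+2$. Let the models have dimensions $D_m\ge1$. If $q>2$, assume that*
$$\|b\|_\infty\le K(D_m+D_k)^{1/q}\|b\|_{q,n}\quad\text{for all }m,k\text{ and }b\in S_m+S_k.$$
*With $U_m=V_m=\Pi_m$ and $\delta_m=\sqrt{D_m/n}$,*
$$\mathbb E\|\tilde s-s\|_{q,n}\le C(p,q,\rho,K)\Big(1+\sum_kD_k^{3/2-(p-2)/q}\Big)\min_m\mathbb E\|\hat s_m-s\|_{q,n}.$$

*Proof.* The norming functional of $b\neq0$ has squared Euclidean norm at most $n^{-1}(\|b\|_\infty/\|b\|_{q,n})^{q-2}$. Hence $L_{mk}\le C(q,K)n^{-1/2}(D_m+D_k)^{1/2-1/q}$, and
$$R_m\le C(p,q,K)\,n^{-1/2}\sum_k(D_m+D_k)^{3/2-(p-2)/q}.$$
The exponent is negative. Moreover, $w_m\ge\sqrt{2D_m/(\pi n)}$ by Jensen's inequality. Lemma 3.1 concludes the proof. $\square$

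For a collection of polynomial growth, the sum is bounded independently of $n$ once $p$ is large enough.

The second application concerns smoothers that need not commute, such as averaging operators on different graphs built over the design.

**Proposition 4.2.** *Let $H_m$, $m\in\mathcal M$, be symmetric matrices whose absolute row sums are at most $\kappa$. Assume (SG), (6), $\sum_me^{-\Delta_m}\le1$ and $1\le q<\infty$. With $U_m=H_m/\kappa$, $V_m=\kappa H_m$ and $\delta_m=L\sqrt{\Delta_m}$, the estimator $\tilde s=H_{\hat m}^2Y$ satisfies*
$$\mathbb E\|\tilde s-s\|_{q,n}\le C(q,\rho,\kappa)\min_m\Big\{\mathbb E\|H_mY-s\|_{q,n}+\sigma L\sqrt{1+\Delta_m}\Big\}.$$

*Proof.* By Schur's test, $H_m$ has norm at most $\kappa$ on every $\ell_q$. Thus
$$N(H_m^2Y-s)\le\kappa N(H_mY-s)+N(H_ms-s),$$
and the last term is at most $\mathbb EN(H_mY-s)$. Apply (5) and Lemma 3.1. $\square$

## 5. A moment inequality for data-dependent linear forms

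**Theorem 5.1.** *Let $U$ be a matrix with $n$ columns and $\|U\|^2\le2$, and set $D=\operatorname{tr}(U^\top U)$. Let $g$ be standard Gaussian and independent of $\varepsilon$. Let $v$ be any Borel function of $U\varepsilon+3g$ with values in $\mathbb B_0=\{v\in\mathbb B:|v|\le L_0\}$.*

*(i) Under (SG) with $\sigma=1$, for all $r\ge2$,*
$$\|\langle v,\varepsilon\rangle\|_r\le20\,\bar w(U^\top)+35\,L_0\sqrt r .$$

*(ii) If $N$ is a weighted $\ell_q$-loss and (M$_p$) holds with $\sigma=1$ and $p\ge\max(6,2q)$, then*
$$\mathbb E\big(\langle v,\varepsilon\rangle-10\,w(U^\top)\big)_+^{p-2}\le C(p)(1+D)L_0^{p-2}.$$

No regularity of $v$ is required, and $v$ need not lie in the range of $U^\top$. Taking a supremum over $\mathbb B$ would give $N(\varepsilon)$, which ignores $U$ altogether. Our proof instead applies Stein's method with the noisy observation held fixed. In part (ii), we combine exchangeable pairs, as in Chatterjee (2007), with the acceptance ratio of Barker (1965).

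## 6. Losses that are not monotone

We first show that the geometric mean in (3) is attained, for arbitrarily large ratios $\bar w_m/w_m$.

**Theorem 6.1.** *Let $1\le q<\infty$, $0<\theta\le1/2$ and $n=2B$. Consider*
$$N(u)=\Big(\frac1B\sum_{j=1}^B\Big|\frac{u_{2j-1}-u_{2j}}{\sqrt2}\Big|^q\Big)^{1/q}.$$
*There are two models $S_\pm$ with $w_\pm\asymp\theta$ and $\bar w_\pm\asymp1$, up to constants depending on $q$, that have the following property. For every estimator there are $s\in S_+\cup S_-$ and independent Gaussian errors with variances in $\{1/2,3/2\}$ such that*
$$\mathbb EN(\tilde s-s)\ge\sqrt\theta/5,\qquad\text{whereas}\qquad\min_\pm\mathbb EN(\hat s_\pm-s)\le C(q)\theta .$$

Here $L=B^{-1/\max(q,2)}$ is as small as we wish. The example exploits the non-identifiability of the slope in Gaussian regression with errors in both variables (see Reiersøl (1950)).

For a quadratic loss, knowing the variance yields an unbiased estimate of the risk of every linear estimator. One might hope that the variance, or a few more moments, would also suffice for other losses. This is false.

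**Theorem 6.2.** *Let $1\le q<4$ with $q\ne2$, let $k\ge2$ be an integer and let $C_0>0$. There exist:*

- *an integer $n$ and a seminorm $N$ that is the $\ell_q$-norm of a linear transform;*
- *two models $S_1,S_2$;*
- *two symmetric distributions $P_1,P_2$ with the same first $k$ moments, with variance at least $1$, and satisfying (SG) with $\sigma^2=2$;*

*such that the following holds. For every estimator there are $s\in\mathbb R^n$ and $j\in\{1,2\}$ for which, when the errors are i.i.d. with distribution $P_j$,*
$$\mathbb EN(\tilde s-s)>C_0\Big(\min_{m=1,2}\mathbb EN(\hat s_m-s)+L\Big).$$

**Comments:**

- Both theorems cover randomized estimators, and the estimator need not be one of the $\hat s_m$.
- Seminorms of this form arise when a function of a linear space is observed on the design and its error is measured in $\mathbb L^q(\nu)$, for a measure $\nu$ carried by other points. Baraud (2000, Section 3.2) considers this situation for $q=2$, under an equivalence of norms.
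- We do not settle the i.i.d. problem for $q\ge4$.

## 7. Proofs

### 7.1. Proof of Theorem 3.1

By homogeneity we take $\sigma=1$. Put $e_m=N(t_m-\hat s_m)$, so that $\mathbb Ee_m=3w(V_m)$. Since $v_{km}=-v_{mk}$,
$$\tfrac12N(t_k-t_m)\le\langle v_{mk},Y-t_m\rangle+\langle v_{km},Y-t_k\rangle\le T(m)+T(k).$$
Use this with $k=\hat m$, together with $T(\hat m)+e_{\hat m}\le T(m)+e_m$. We get
$$N(\tilde s-s)\le e_{\hat m}+2T(\hat m)+2T(m)+N(t_m-s)\le4T(m)+2e_m+N(t_m-s).$$
As $v_{mk}\in\mathbb B$ and $v_{mm}=0$, we have $T(m)\le N(t_m-s)+2\operatorname{pen}(m)+\Xi_m$, where
$$\Xi_m=\sum_{k\ne m}\big(\langle v_{mk},\varepsilon\rangle-\operatorname{pen}(m)-\operatorname{pen}(k)\big)_+ .$$
Consequently
$$N(\tilde s-s)\le5N(\hat s_m-s)+7e_m+8\operatorname{pen}(m)+4\Xi_m .$$

It remains to bound $\mathbb E\Xi_m$. Fix $k\neq m$ and let $U$ be obtained by stacking $U_m$ over $U_k$. Then
$$\|U\|^2\le2,\qquad D=D_m+D_k,\qquad W:=\bar w(U^\top)\le\bar w(U_m^\top)+\bar w(U_k^\top).$$
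For fixed $s$, the vector $v_{mk}$ is a function of $U\varepsilon+3(g_m,g_k)$. Theorem 5.1 therefore applies to $S=\langle v_{mk},\varepsilon\rangle$ with $L_0=L_{mk}$. Put $\delta=\delta_m+\delta_k$.

In case (i), Markov's inequality with $r=y^2$ gives $\mathbb P(S>55W+100L_0y)\le e^{2-y^2}$ for all $y\ge0$. By integration,
$$\mathbb E(S-55W-100\delta)_+\le700L_0e^{-\delta^2/L_0^2}.$$
In case (ii), use $(x-\delta)_+\le x_+^{p-2}/\delta^{p-3}$ with $x=S-10W$. Summing over $k$ proves (5). $\square$

### 7.2. Proof of Theorem 5.1 (i)

For a centered positive density $f$, the Stein kernel is $\tau(x)=f(x)^{-1}\int_x^\infty yf(y)\,dy\ge0$.

**Claim.** *If $\varepsilon_1$ satisfies (SG) with $\sigma=1$ and $\eta_1\sim\mathcal N(0,4)$ is independent of it, the Stein kernel of $\varepsilon_1+\eta_1$ is at most $16$.*

Indeed, the density is
$$f(x)=(8\pi)^{-1/2}\exp\big(-x^2/8+\Lambda(x/4)\big),\qquad\Lambda(t)=\log\mathbb Ee^{t\varepsilon_1-\varepsilon_1^2/8}.$$
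The function $\Lambda$ is convex and $-1/8\le\Lambda(t)\le t^2/2$. For $t\ge0$ this gives
$$\Lambda'(t)\le\frac{\Lambda(2t+1)-\Lambda(t)}{t+1}\le2t+\frac58 .$$
For $x\ge5/2$ we deduce $-4f'(x)/f(x)\ge x/2-5/8\ge x/4$, and integration yields $\tau(x)\le16$. For $0\le x\le5/2$, the integral defining $\tau$ is at most $\sqrt5/2$, while $f(x)\ge(8\pi)^{-1/2}e^{-29/32}>0.08$. Negative $x$ are handled by considering $-\varepsilon_1$. The claim follows.

Now let $\xi$ have independent centered coordinates, with all moments finite and with Stein kernels $\tau_i\le\tau_*$. Suppose that $v\in\mathbb B_0$ is a function of $Z=U\xi+g$, and put $b=U^\top g$. The density of $(\xi,Z)$ is $\prod_if_i(\xi_i)\,\phi(z-U\xi)$, where $\phi$ is the standard Gaussian density. Integration by parts in $\xi_i$, with $z$ fixed, gives
$$\mathbb E[\xi_iF(\xi,Z)]=\mathbb E\big[\tau_i(\xi_i)\big(\partial_{\xi_i}F+b_iF\big)\big].$$
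No derivative in $z$ is taken. Let $S=\langle v,\xi\rangle$, choose $F=v_i\operatorname{sign}(S)|S|^{r-1}$ and sum over $i$. With $\tau=(\tau_i(\xi_i))_i$,
$$\mathbb E|S|^r\le\mathbb E\big[|S|^{r-1}|\langle v,\tau\circ b\rangle|\big]+(r-1)\tau_*L_0^2\,\mathbb E|S|^{r-2}.$$
By Hölder's inequality, $\|S\|_r\le\|\langle v,\tau\circ b\rangle\|_r+L_0\sqrt{\tau_*r}$.

Conditionally on $\xi$, the variable $\sup_{v\in\mathbb B_0}\langle v,\tau\circ U^\top g\rangle$ has mean at most $\tau_*\bar w(U^\top)$. It is $\sqrt2\,\tau_*L_0$-Lipschitz in $g$. By (12) in the Appendix,
$$\|S\|_r\le\tau_*\bar w(U^\top)+(\sqrt2\,\tau_*+\sqrt{\tau_*})L_0\sqrt r. \tag{7}$$

To conclude, represent $3g$ as $U\eta+g'+g''$. Here $\eta,g',g''$ are independent centered Gaussian vectors with covariances $4I$, $I$ and $8I-4UU^\top\succeq0$. Write
$$\langle v,\varepsilon\rangle=\langle v,\varepsilon+\eta\rangle-\langle v,\eta\rangle .$$
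Apply (7) to the first term conditionally on $g''$, with $\tau_*=16$. Apply it to the second conditionally on $(\varepsilon,g'')$, with $\tau_*=4$. Since $20\sqrt2+6<35$, the result follows. $\square$

### 7.3. Proof of Theorem 5.1 (ii)

By conditioning on part of the Gaussian noise, we may assume that $v$ is a function of $Z=U\varepsilon+g$. Let $u_i$ be the columns of $U$, and put $r=p-2\ge4$. Define
$$h_i=|u_i|^2,\quad b_i=\langle u_i,g\rangle,\quad c_i=|b_i|+\sqrt{h_i},\quad e_i=1+|\varepsilon_i|,\quad\zeta_i=e_i\min(1,e_ic_i).$$
Set $\Theta=\max_ie_i\zeta_i$, so that $\max_i\zeta_i^2\le\Theta$. Since $r/2\ge2$,
$$\mathbb E\Theta^{r/2}\le\sum_i\mathbb E[e_i^{p}]\,\mathbb E[c_i^2]\le2^{p+2}D. \tag{8}$$

**Step 1: an exchange identity.** Let $\varepsilon_i'$ be an independent copy of $\varepsilon_i$, and put
$$d_i=\varepsilon_i-\varepsilon_i',\qquad\theta_i=\tanh\big(d_ib_i/2+d_i^2h_i/4\big).$$
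The conditional density of $Z$ given $(\varepsilon,\varepsilon_i')$ is $\phi(g)$, with $g=z-U\varepsilon$. Exchanging $\varepsilon_i$ and $\varepsilon'_i$ with $z$ fixed turns it into $\phi(g+d_iu_i)$. The quantity
$$(1-\theta_i)\phi(g)=\frac{2\phi(g)\phi(g+d_iu_i)}{\phi(g)+\phi(g+d_iu_i)}$$
is invariant under this exchange. Let $F$ be a function of $(\varepsilon,\varepsilon_i',Z)$ and $F^{(i)}$ its value after the exchange. Whenever both are integrable,
$$\mathbb E[(1-\theta_i)F]=\mathbb E[(1-\theta_i)F^{(i)}]. \tag{9}$$
Moreover $|\theta_i|\le\min(1,|d_i|c_i)$. Writing $\mathbb E'$ for integration in $\varepsilon_i'$, we obtain
$$\mathbb E'|d_i\theta_i|\le\zeta_i,\qquad\mathbb E'|\theta_i|\le\min(1,e_ic_i).$$

**Step 2: the linear form.** Put
$$S=\langle v,\varepsilon\rangle,\quad a=10\,w(U^\top),\quad Q=\sum_iv_i^2\varepsilon_i^2,\quad A=\sup_{v\in\mathbb B_0}\sum_i|v_i|\zeta_i .$$
Let $G(t)=(t-a)_+^{r-1}$. Since $\varepsilon_i'$ is centered,
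$$\mathbb E[SG(S)]=\sum_i\mathbb E[v_id_i\theta_iG(S)]+\sum_i\mathbb E[(1-\theta_i)v_id_iG(S)].$$
The first sum is at most $\mathbb E[AG(S)]$. For the second, note that $S-S^{(i)}=v_id_i$. We use (9), the convexity of $G'$, and (9) again:
$$\begin{aligned}\mathbb E[(1-\theta_i)v_id_iG(S)]&=\tfrac12\mathbb E\big[(1-\theta_i)v_id_i\big(G(S)-G(S^{(i)})\big)\big]\\&\le\tfrac14\mathbb E\big[(1-\theta_i)v_i^2d_i^2\big(G'(S)+G'(S^{(i)})\big)\big]\\&\le\mathbb E\big[v_i^2(\varepsilon_i^2+1)G'(S)\big].\end{aligned}$$
With $X=(S-a)_+$, this gives
$$\mathbb EX^r\le\mathbb E[(A-a)_+X^{r-1}]+(r-1)\mathbb E[(Q+L_0^2)X^{r-2}].$$
By Hölder's inequality,
$$\|X\|_r\le\|(A-a)_+\|_r+\sqrt r\,\|Q+L_0^2\|_{r/2}^{1/2}. \tag{10}$$

**Step 3: the quadratic term.** Let $\varrho=r/2$. In $\mathbb EQ^\varrho=\sum_i\mathbb E[v_i^2\varepsilon_i^2Q^{\varrho-1}]$, insert $1=\theta_i+(1-\theta_i)$ and apply (9) to the second part. Since $Q^{(i)}\le Q+L_0^2\varepsilon_i'^2$,
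$$\begin{aligned}\mathbb EQ^\varrho&\le L_0^2\,\mathbb E[\Theta Q^{\varrho-1}]+2\sum_i\mathbb E\big[v_i^2\varepsilon_i'^2(Q+L_0^2\varepsilon_i'^2)^{\varrho-1}\big]\\&\le L_0^2\,\mathbb E[\Theta Q^{\varrho-1}]+2^\varrho\big(L_0^2\,\mathbb EQ^{\varrho-1}+L_0^{2\varrho}\big).\end{aligned}$$
Hölder's inequality yields
$$\|Q\|_\varrho\le L_0^2\big(\|\Theta\|_\varrho+2^{\varrho+1}\big). \tag{11}$$

**Step 4: the supremum $A$.** Given $g$, the $\zeta_i$ are independent. Baraud's inequality (13), applied conditionally on $g$, gives
$$\mathbb E\big|A-\mathbb E[A\,|\,g]\big|^r\le C(r)L_0^r\,\mathbb E\Theta^{r/2}.$$
For deterministic $y\in\mathbb R^n$, define the seminorm
$$\Psi(y)=\mathbb E\sup_{v\in\mathbb B_0}\sum_i|v_i|e_i^2|y_i|.$$
We have $\Psi(y)\le4L_0|y|$ because $p\ge4$, and $\Psi(y)\le4N(y)$ because $p\ge2q$. Also $\mathbb E[A\,|\,g]\le\Psi(b)+\Psi(\sqrt h)$.

Jensen's inequality gives $N(\sqrt h)\le\sqrt{\pi/2}\,\mathbb EN(b)$, whence $\mathbb E\Psi(b)+\Psi(\sqrt h)\le a$. By (12), $\|\Psi(b)-\mathbb E\Psi(b)\|_r\le4L_0\sqrt{2r}$. Together with (8), this shows that
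$$\|(A-a)_+\|_r\le C(p)L_0(1+D)^{1/r}.$$
Combining this bound with (8), (10) and (11) completes the proof. $\square$

### 7.4. Proof of Theorem 6.1

In each pair of coordinates, set $x(u)=(u_{2j-1}+u_{2j})/\sqrt2$ and $y(u)=(u_{2j-1}-u_{2j})/\sqrt2$. Let $S_\pm$ be defined by $y=\pm\theta x$ in every pair.

In these coordinates a pair of $\Pi_\pm g$ is $(1,\pm\theta)G/\sqrt{1+\theta^2}$, with $G$ standard normal. Hence $w_\pm\asymp\theta$. Changing the sign of every second coordinate exchanges $x$ and $y$, so $\bar w_\pm\asymp1$. For $s\in S_\pm$, the same computation bounds the risk of $\hat s_\pm$ by $C(q)\theta$.

Consider two scenarios, indexed by $\pm$. The vector $s^\pm\in S_\pm$ has independent $x$-coordinates with distribution $\mathcal N(0,r^2)$, where $r^2=1/(2\theta)\ge1$. The two errors in a pair have variances $1\mp1/2$ and $1\pm1/2$. Then $x(\varepsilon)$ and $y(\varepsilon)$ have variance $1$ and covariance $\mp1/2$.

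In both scenarios, $(x(Y),y(Y))$ is centered Gaussian with covariance $\operatorname{diag}(1+r^2,1+\theta^2r^2)$. We may therefore couple the scenarios so that they share the same $Y$. The sum of the two Bayes risks is then at least
$$\mathbb EN(s^+-s^-)\ge\theta\,\mathbb E|x(s^+)+x(s^-)|\ge2\theta\sqrt{2/\pi}\,\big(\sqrt{1+r^2}-1\big)>0.46\sqrt\theta .$$
The result follows. $\square$

### 7.5. Proof of Theorem 6.2

**Step 1: a signed measure.** For every $\eta>0$ there is a symmetric, finitely supported signed measure $\gamma=\gamma_+-\gamma_-$ on $\mathbb R\setminus\{0\}$ with
$$\int a^l\,d\gamma=0\quad(1\le l\le k),\qquad\int|a|^qd\gamma_+\ge1,\qquad\int|a|^qd\gamma_-\le\eta .$$

To see this, take distinct positive nodes $z_1,\dots,z_k$ different from $1$, and let $\lambda_j$ be the value at $1$ of the $j$th Lagrange polynomial. Give mass $1$ to $\{\pm1\}$ and mass $-\lambda_j/z_j$ to $\{\pm\sqrt{z_j}\}$, symmetrically. The moments vanish because $\sum_j\lambda_jz_j^l=1$ for $0\le l<k$. It remains to make $\sum_j|\lambda_j|z_j^{q/2-1}$ small.

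- If $q<2$, take $z_j=jR$. The $\lambda_j$ stay bounded as $R\to\infty$, so the sum tends to $0$.
- If $2<q<4$, take $z_1=1/R$ and $z_j=jR$ for $j\ge2$. Then $\lambda_1=O(1)$ and the other $\lambda_j$ are $O(1/R)$. The sum is $O(R^{1-q/2}+R^{q/2-2})$.

**Step 2: the two distributions.** Choose $\mu>0$ so that $\mu(\gamma_++\gamma_-)$ has mass at most $1/2$. Let $J\ge1$ be an integer and $\Lambda>0$. Let $\alpha/\Lambda$ have distribution $\mu\gamma_+/J$, completed by an atom at $0$. Define $\beta$ in the same way from $\gamma_-$. The variables $\alpha$ and $\beta$ have the same first $k$ moments. With independent copies, put
$$\mathsf A=\alpha_1+\dots+\alpha_J,\qquad\mathsf B=\beta_1+\dots+\beta_J .$$

Considering the event that exactly one term is nonzero gives $\mathbb E|\mathsf A|^q\ge\mu\Lambda^q/2$. The number $K$ of nonzero terms of $\mathsf B$ is binomial with mean at most $1$, so $\mathbb EK^q\le\mathbb EK^4\le15\,\mathbb EK$. Conditioning on $K$ gives $\mathbb E|\mathsf B|^q\le15\mu\Lambda^q\eta$.

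Choose $\eta$ small and then $\Lambda$ large, so that for all $J$,
$$\|\mathsf A\|_q>9C_0\big(2\|\mathsf B\|_q+7\big). \tag{$*$}$$
Next fix $J$ so large that $\alpha$ and $\beta$ satisfy (SG) with $\sigma=1$. This is possible because $(\cosh(ct)-1)/(e^{t^2/2}-1)$ is bounded in $t$ for each $c$.

With $G$ an independent standard normal variable, let $P_1$ be the distribution of $G+\beta$ and $P_2$ that of $G+\alpha$. Denote their common variance by $\varsigma^2\ge1$.

**Step 3: the loss and the models.** Fix $\omega$ with $\max(q,2)<\omega<4$. Let $0<\theta\le1/J$ and $B=\lceil\theta^{-\omega}\rceil$. Take $n=B(d+1)$ and divide the coordinates into $B$ blocks $(u_0,\dots,u_d)$. In each block set
$$x(u)=u_0,\qquad z(u)=d^{-1/2}\sum_{i=1}^du_i,\qquad y(u)=z(u)+\theta Jx(u).$$
We call *free* the component of $u$ in the common kernel of $x$ and $z$.

Let $N(u)$ be the normalized $\ell_q$-norm of the $B$ values of $y(u)$. Let $S_1$ be defined by $y=\theta x$ in every block, and $S_2$ by $y=0$. For small $\theta$, we have $L\le\sqrt2B^{-1/\max(q,2)}\le\theta$.

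We define two scenarios, with independent blocks, as follows.

| Scenario | $x(s)$ | $y(s)$ | $\varepsilon_0$ |
|---|---|---|---|
| 1 | $\mathsf A+\mathsf B-\beta_1$ | $\theta\mathsf A$ | $G+\beta_1$ |
| 2 | $\mathsf A+\mathsf B-\alpha_1$ | $\theta\mathsf B$ | $G+\alpha_1$ |

The free component of $s$ is an independent $\mathcal N(0,\Gamma^2I)$ vector. In scenario $j$, the other errors are independent with distribution $P_j$. Thus the errors are i.i.d. with distribution $P_j$, and they are independent of $s$.

**Step 4: the oracle.** In scenario 2, $N(\hat s_2-s)=N(s)$ has mean at most $\theta\|\mathsf B\|_q$.

In scenario 1, let $\chi$ be the vector representing the form $y-\theta x$ on a block. It satisfies $|\chi|\ge1$ and $0\le x(\chi)\le1$. We have
$$\hat s_1=Y-\chi\langle\chi,Y\rangle/|\chi|^2,\qquad y(\hat s_1)=\theta x(\hat s_1),\qquad\langle\chi,s\rangle=-\theta(\mathsf B-\beta_1).$$
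Therefore
$$|y(\hat s_1-s)|\le\theta\big(2|\mathsf B-\beta_1|+|\varepsilon_0|+|\langle\chi,\varepsilon\rangle|/|\chi|\big).$$
By (SG), the last two variables have $\mathbb L^4$-norm at most $3$. By Jensen's inequality, $\|\mathsf B-\beta_1\|_q\le\|\mathsf B\|_q$. In both scenarios, the prior mean of $\min_m\mathbb EN(\hat s_m-s)+L$ is thus at most $\theta(2\|\mathsf B\|_q+7)$.

**Step 5: the scenarios cannot be distinguished.** In scenario $j$,
$$x(Y)=\mathsf A+\mathsf B+G,\qquad y(Y)=\theta(\mathsf A+\mathsf B+JG)+\theta W_j+z(\varepsilon),$$
where $W_1=J\beta_1-\mathsf B$ and $W_2=J\alpha_1-\mathsf A$. By exchangeability, $W_j$ is centered given $(\mathsf A,\mathsf B,G)$. It is bounded by a constant $M$ that does not depend on $\theta$, $d$ or $\Gamma$.

Define a reference distribution for $Y$ and all the triples $(\mathsf A,\mathsf B,G)$ by two substitutions. Replace $\theta W_j+z(\varepsilon)$ by an independent $\mathcal N(0,\varsigma^2)$ variable. Replace the free component of $Y$ by an independent $\mathcal N(0,\Gamma^2I)$ vector. The result does not depend on $j$. Its total variation distance to scenario $j$ has three contributions.

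- Removing the errors from the free components has a cost that tends to $0$ as $\Gamma\to\infty$, for fixed $\theta$ and $d$.
- Replacing $z(\varepsilon)$ by a Gaussian variable has a cost that tends to $0$ as $d\to\infty$, for fixed $\theta$. The central limit theorem holds here in total variation, because $z(\varepsilon)$ contains an independent standard normal summand.
- It remains to remove $\theta W_j$. Condition on the triples, and let $W_j'$ be a conditionally independent copy of $W_j$. For one block, the likelihood ratio has second moment $\mathbb E\exp(\theta^2W_jW_j'/\varsigma^2)\le\cosh(\theta^2M^2)$. For all blocks, the chi-square divergence is at most $\exp(B\theta^4M^4/2)-1$. This tends to $0$ with $\theta$, since $\omega<4$.

Choose $\theta$ small, then $d$ large, then $\Gamma$ large, so that both distances are at most $1/10$.

**Step 6: conclusion.** Jensen's inequality gives $\|\mathsf A-\mathsf B\|_q\ge\|\mathsf A\|_q$. By the law of large numbers, we may assume $\theta$ so small that the following event has probability at least $9/10$: the normalized $\ell_q$-distance between the vectors $(\theta\mathsf A)$ and $(\theta\mathsf B)$, indexed by the blocks, is at least $2\theta\|\mathsf A\|_q/3$.

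Under the reference distribution, one of these two vectors is then at distance at least $\theta\|\mathsf A\|_q/3$ from $y(\tilde s)$ with probability at least $0.45$. In the corresponding scenario, this event has probability at least $1/3$. The Bayes risk in that scenario is therefore at least $\theta\|\mathsf A\|_q/9$. Together with $(*)$ and Step 4, this yields the required $s$. $\square$

## 8. Appendix

We have used the following known inequalities.

If $F$ is $\ell$-Lipschitz, $g$ is standard Gaussian and $r\ge2$, then (Aida and Stroock (1994))
$$\|F(g)-\mathbb EF(g)\|_r\le\ell\sqrt{r}. \tag{12}$$

Let $X_1,\dots,X_n$ be independent, let $\mathcal F$ be a countable class of measurable functions, and put $Z=\sup_{f\in\mathcal F}\sum_if(X_i)$. For $r\ge2$, Theorem 5.2 of Baraud (2000) gives
$$\mathbb E|Z-\mathbb EZ|^r\le C(r)\Big[\mathbb E\max_i\sup_f|f(X_i)|^r+\Big(\mathbb E\sup_f\sum_if^2(X_i)\Big)^{r/2}\Big]. \tag{13}$$
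In Section 7.3 it is applied to $X_i=(i,\zeta_i)$ and a countable dense subset of $\mathbb B_0$.

Khintchine's inequality is used in the form $\mathbb E|\sum_i\pm c_i|\ge|c|/\sqrt2$, for independent uniform signs (Szarek (1976)).
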